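# On the Limits of Robust Solutions in Two-Stage Stochastic Optimization with Uncertain Costs

Claude

*Autonomous unpublished manuscript*

Bertsimas and Goyal proved that a static robust solution is a 2-approximation for two-stage stochastic problems with continuous recourse and a symmetric, non-negative random right hand side. They also gave an example in which random costs make this ratio, the *stochasticity gap*, grow with the number of recourse variables. We determine how much of the positive result survives under symmetric, non-negative random costs. For continuous recourse and a uniform measure on a hypercube, we find the worst-case gap of every recourse matrix $B$. It equals $\kappa(B)+1$ if only the costs are uncertain and $2(\kappa(B)+1)$ if the right hand side is uncertain too. Here $\kappa(B)$ is a combinatorial parameter, which for $B\ge 0$ is the largest number $k$ of nonzeros in a row.

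We then allow integer recourse with $B\geq 0$ and ask whether the integrality gap multiplies the stochasticity gap. For a fixed right hand side and independent uniform costs it does not: the gap is at most $2k$ for set covering and $O(k\log k)$ in general. For dependent costs we construct set covering instances in which it does. The worst-case gap is $\Theta(k^2)$ for symmetric measures with unimodal cost marginals, and $\Theta(k^2/\log k)$ when groups of variables share independent uniform prices.

*Key words:* robust optimization; stochastic optimization; stochasticity gap; cost uncertainty; covering problems

*MSC2000 Subject Classification:* Primary: 90C15, 90C47

---

**1. Introduction.** A static solution fixes the recourse decision before any uncertain parameter is observed. It is found by solving one deterministic problem, which makes it an attractive substitute for a stochastic program. Bertsimas and Goyal [4] justified this substitution for continuous recourse under symmetric right hand side uncertainty, where it loses a factor of at most two. For uncertain costs their conclusion was negative. With the single constraint $y_1+\dots+y_n\ge 1$ and independent uniform costs on $[0,1]$, the robust optimum is $1$, whereas buying the cheapest variable costs $1/(n+1)$ in expectation [4, Theorem 3.1].

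Later work on static solutions has developed the positive side of that paper. Bertsimas, Goyal and Sun [6] treat general convex uncertainty sets and several stages. Their bounds for stochastic problems again concern the right hand side. Bertsimas, Goyal and Lu [5] and Awasthi, Goyal and Lu [2] study uncertain constraint coefficients, with the worst-case cost of an adaptive solution as the benchmark. For linear programs with random costs, Dyer, Frieze and McDiarmid [9] bound the expected optimum from above, and Chrétien and Corset [7] give a lower bound with applications to shortest paths. Singla [16] studies covering problems whose random costs can be probed for a fee. Agrawal et al. [1] measure the loss from ignoring correlations in stochastic optimization. We are not aware of earlier dimension-free bounds on the stochasticity gap for costs that can vary down to zero.

In the example above, one requirement can be met in $n$ interchangeable ways. Many large models offer only a few ways to meet each requirement. In vertex cover, for instance, there are two. We show that for continuous recourse and unimodal costs the number of such substitutes determines the worst-case gap exactly. In this sense the example of [4] is the only obstruction. For integer recourse we construct a second obstruction, which needs both integrality and dependence between the costs.

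**1.1 Models.** Let $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $c\in\mathbb R^{n_1}_+$. We assume that $B$ has at least one positive entry. Let
$$\mathcal X=\mathbb R_+^{n_1-p_1}\times\mathbb Z_+^{p_1},\qquad \mathcal Y=\mathbb R_+^{n_2-p_2}\times\mathbb Z_+^{p_2}.$$
The right hand side $b$ and the second-stage cost vector $d$ range over a compact set $\mathcal I\subset\mathbb R_+^{m+n_2}$ and have joint law $\mu$. Throughout, $\mathcal I$ and $\mu$ are *symmetric*, meaning that both are invariant under reflection through a point $(b^0,d^0)\in\mathcal I$. In particular, $b\le 2b^0$ and $d\le 2d^0$ on $\mathcal I$.

The stochastic problem optimizes over measurable policies:
$$
\begin{aligned}
z_{Stoch}=\inf\ \ & c^Tx+\mathbb E[d^Ty(b,d)]\\
& Ax+By(b,d)\ge b,\quad y(b,d)\in\mathcal Y,\quad\forall (b,d)\in\mathcal I,\\
& x\in\mathcal X.
\end{aligned}\tag{1.1}
$$
We assume that it is feasible. The robust problem is
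$$
\begin{aligned}
z_{Rob}=\inf\ \ & c^Tx+\max_{(b,d)\in\mathcal I}d^Ty\\
& Ax+By\ge b,\quad\forall (b,d)\in\mathcal I,\\
& x\in\mathcal X,\quad y\in\mathcal Y.
\end{aligned}\tag{1.2}
$$
These are the problems $\Pi_{Stoch}(b,d)$ and $\Pi_{Rob}(b,d)$ of [4], and the stochasticity gap is $z_{Rob}/z_{Stoch}$. We say that $b$ is *fixed* if $b=b^0$ on all of $\mathcal I$. We write $l_j$ and $u_j$ for the smallest and largest values of $d_j$ on $\mathcal I$. The $j$th column of $B$ is $B_j$, the $i$th unit vector is $e_i$, and $e$ is the vector of ones.

Symmetry alone cannot give a finite bound. If $d$ equals $(1,0)$ or $(0,1)$ with equal probability, then the constraint $y_1+y_2\ge1$ can be met at zero expected cost. We therefore consider three classes of cost distributions, each contained in the next.

**DEFINITION 1.1** *The costs are*

- *independent uniform, if the $d_j$ are independent and $d_j$ is uniform on $[l_j,u_j]$;*
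- *grouped uniform, if $d_j=l_j+(u_j-l_j)\xi_{\pi(j)}$, where $\pi$ assigns variables to groups and $\xi_1,\xi_2,\dots$ are independent and uniform on $[0,1]$;*
- *unimodal, if the distribution function of each $d_j$ is convex on $(-\infty,d^0_j)$, with no condition on the dependence between coordinates.*

The uniform measure on any symmetric convex set has unimodal costs, because its marginals are symmetric and log-concave [14].

Next we define the parameter of the recourse matrix. For $w\in\mathbb R^m_+$, let $S(w)=\{j\mid w^TB_j>0\}$. These are the variables that help to satisfy the aggregated constraint with multipliers $w$.

**DEFINITION 1.2** *A nonzero $w\in\mathbb R^m_+$ is elementary if the vectors $e_i$ with $w_i=0$ and the columns $B_j$ with $w^TB_j=0$ together span the hyperplane $w^\perp$. The substitution number of $B$ is*
$$\kappa(B)=\max\{|S(w)| \mid w\text{ is elementary}\}.$$

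This is a version of Rockafellar's notion of an elementary vector [15]. Unit vectors are always elementary, so $1\le\kappa(B)\le n_2$. Two cases are easy to describe.

If $B\ge0$, every column orthogonal to $w$ vanishes on the support of $w$. Hence only multiples of unit vectors are elementary, and $\kappa(B)$ is the largest number of nonzeros in a row.

If $B$ is a node-arc incidence matrix, with $+1$ at the head of each arc, then the elementary vectors are the multiples of indicators of node sets that induce connected subgraphs. Hence $\kappa(B)$ is the largest number of arcs entering such a set.

**1.2 Our Contributions.** All our upper bounds allow an arbitrary matrix $A$ and integer first-stage variables. They depend on $B$ only through $\kappa(B)$.

**Continuous Recourse.** Let $p_2=0$ and let $b$ be fixed. The gap is at most $\kappa(B)+1$ for independent or grouped uniform costs, and at most $2\kappa(B)$ for unimodal costs. These bounds double when $b$ is random and independent of $d$. For *every* matrix $B$, we construct instances that attain each of these four bounds.

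**Integer Recourse.** Let $B\ge0$ have at most $k$ nonzeros in each row, and let $b$ be fixed. Threshold rounding of a fractional cover loses a factor of order $k$ [11], so the continuous result suggests a gap of order $k^2$. Whether this loss occurs depends on the joint law of the costs.

- (i) For independent uniform costs, the gap is at most $2k$ for *set covering recourse*, by which we mean that $B$ is a 0/1 matrix and $p_2=n_2$. It is $O(k\log k)$ for every $B\ge0$ and every $p_2$.
- (ii) For unimodal costs the gap is at most $2k^2$. We construct a set covering instance with uniform marginals whose gap is at least $k^2/4$.
- (iii) For grouped uniform costs the worst-case gap is $\Theta(k^2/\log k)$. The lower bound uses the same matrix, now with the uniform measure on a symmetric polytope.

For unimodal costs we also allow arbitrary dependence between $b$ and $d$. The gap is then at most $16\kappa(B)$ for continuous recourse, and at most $16k^2$ for mixed integer recourse with $B\ge0$.

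| Costs | Continuous recourse, any given $B$ | Set covering recourse | Mixed integer recourse, $B\ge0$ |
|---|---|---|---|
| Independent uniform | $\kappa(B)+1$ | between $k+1$ and $2k$ | between $k+1$ and $O(k\log k)$ |
| Grouped uniform | $\kappa(B)+1$ | $\Theta(k^2/\log k)$ | $\Theta(k^2/\log k)$ |
| Unimodal | $2\kappa(B)$ | $\Theta(k^2)$ | $\Theta(k^2)$ |

Table 1: Worst-case stochasticity gap for a fixed right hand side. The continuous entries are exact for each $B$. The other entries are worst cases over matrices with at most $k$ nonzeros per row. The lower bound $k+1$ is the example of [4].

**Outline.** Section 2 proves the bounds for continuous recourse and shows that they are tight for every matrix. Section 3 treats integer recourse with independent costs. Section 4 contains the examples with dependent costs and the upper bounds that match them. Section 5 lists what remains open.

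**2. Stochasticity Gap under Continuous Recourse.** In this section $B$ may have entries of either sign. Here and later we write
$$Y(h)=\{y\in\mathcal Y\mid By\ge h\},\qquad Q(h,d)=\inf\{d^Ty\mid y\in Y(h)\}.$$

**2.1 Bounds in Terms of the Substitution Number.**

**THEOREM 2.1** *Let $p_2=0$ and $\kappa=\kappa(B)$. Then $z_{Rob}\le G\cdot z_{Stoch}$ for the following values of $G$.*

- *(i) For grouped uniform costs, $G=\kappa+1$ if $b$ is fixed, and $G=2(\kappa+1)$ if $b$ is independent of $d$.*
- *(ii) For unimodal costs, $G=2\kappa$ if $b$ is fixed, and $G=4\kappa$ if $b$ is independent of $d$.*
- *(iii) For unimodal costs and any dependence between $b$ and $d$, $G=16\kappa$.*

We need three lemmas. The first removes the first stage and the right hand side uncertainty by a variant of the doubling argument of [4]. It holds for every $p_2$.

**LEMMA 2.1** *Suppose that $G\ge1$ and*
$$Q(h,u)\le G\cdot\mathbb E[Q(h,d)]\quad\text{whenever }Y(h)\ne\emptyset.\tag{2.1}$$
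*Then $z_{Rob}\le G\,z_{Stoch}$ if $b$ is fixed, and $z_{Rob}\le 2G\,z_{Stoch}$ if $b$ is independent of $d$.*

PROOF. Let $(x,y(\cdot))$ be feasible for (1.1). Its cost is at least $c^Tx+\mathbb E[Q(b-Ax,d)]$. If $b$ is fixed, then $z_{Rob}\le c^Tx+Q(b^0-Ax,u)$, and (2.1) gives the claim.

Now let $b$ be independent of $d$. Put $b'=2b^0-b$ and $h=2b^0-2Ax$. The sets $Y(b-Ax)$ and $Y(b'-Ax)$ are nonempty, and their sum lies in $Y(h)$. Since $(b',d)$ has the same law as $(b,d)$,
$$\mathbb E[Q(h,d)]\le 2\,\mathbb E[Q(b-Ax,d)].$$
Since $b\le2b^0$ on $\mathcal I$, the pair $(2x,y)$ is feasible for (1.2) for every $y\in Y(h)$. Thus $z_{Rob}\le 2c^Tx+Q(h,u)$, and (2.1) again gives the claim. $\square$

**LEMMA 2.2** *If the costs are unimodal, then $\mathbb E[d_j\mathbf 1_{\mathcal E}]\ge u_j\,\mathbb P(\mathcal E)^2/2$ for every $j$ and every event $\mathcal E$.*

PROOF. We may assume that $l_j<u_j$. On $(-\infty,d^0_j)$, the distribution function $F$ of $d_j$ is convex, is at most $1/2$, and vanishes to the left of $l_j$. Since $d_j^0=(l_j+u_j)/2$, the quantile function satisfies
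$$F^{-1}(s)\ge l_j+(u_j-l_j)s\ge u_js,\qquad 0<s\le1/2.$$
Let $p=\mathbb P(\mathcal E)$. Then $\mathbb E[d_j\mathbf 1_{\mathcal E}]\ge\int_0^pF^{-1}(s)\,ds$, which settles the case $p\le1/2$. For $p>1/2$, symmetry gives
$$\int_0^pF^{-1}(s)\,ds=\int_0^{1-p}F^{-1}(s)\,ds+(2p-1)d_j^0\ \ge\ \frac{u_j}{2}\big((1-p)^2+2p-1\big)=\frac{u_jp^2}{2}.\qquad\square$$

The third lemma splits an optimal dual solution into pieces. Each piece can be rescaled after looking at no more than $\kappa(B)$ costs.

**LEMMA 2.3** *Let $p_2=0$ and $Y(h)\ne\emptyset$. There is a finite family of elementary vectors $w^r$ such that $h^Tw^r>0$ for all $r$ and $\sum_r h^Tw^r\ge Q(h,u)$. For every $d\ge0$, the numbers*
$$\theta_r(d)=\min_{j\in S(w^r)}d_j/u_j$$
*are well defined, and $B^T\sum_r t_rw^r\le d$ whenever $0\le t_r\le\theta_r(d)$ for all $r$.*

PROOF. By duality there is $w^*\ge0$ with $B^Tw^*\le u$ and $h^Tw^*=Q(h,u)$. It belongs to the pointed cone
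$$C=\{w\ge0\mid w^TB_j\ge0\ \text{ for } j\in S(w^*),\quad w^TB_j\le0\ \text{ for } j\notin S(w^*)\}.$$
Write $w^*$ as a sum of vectors on extreme rays of $C$. At each of them, $m-1$ linearly independent constraints of $C$ are tight, so each is elementary. Keep only the summands $w^r$ with $h^Tw^r>0$.

Since $Y(h)\neq\emptyset$ and $h^Tw^r>0$, the set $S(w^r)$ is nonempty. It is contained in $S(w^*)$, where $u_j\ge B_j^Tw^*>0$. So $\theta_r$ is well defined.

If $j\notin S(w^*)$, then $B_j^T\sum_rt_rw^r\le0\le d_j$. If $j\in S(w^*)$, then every summand of $w^*$, kept or not, has a non-negative inner product with $B_j$. Moreover, $t_r\le d_j/u_j$ whenever $B_j^Tw^r>0$. Hence
$$B_j^T\sum_rt_rw^r\le (d_j/u_j)\,B_j^Tw^*\le d_j.\qquad\square$$

**PROOF OF THEOREM 2.1.** Lemma 2.3 and weak duality give
$$\mathbb E[Q(h,d)]\ge\sum_r\mathbb E[\theta_r(d)]\;h^Tw^r.\tag{2.2}$$
For grouped uniform costs, $d_j/u_j\ge\xi_{\pi(j)}$. So $\theta_r$ is at least a minimum of at most $\kappa$ independent uniform variables, and $\mathbb E[\theta_r]\ge1/(\kappa+1)$. Part (i) follows from (2.2) and Lemma 2.1.

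For unimodal costs, partition an event $\mathcal E$ into events $\mathcal E_j$, $j\in S(w^r)$, according to an index at which the minimum defining $\theta_r$ is attained. Lemma 2.2 and the Cauchy–Schwarz inequality give
$$\mathbb E[\theta_r\mathbf 1_{\mathcal E}]\ge\frac12\sum_j\mathbb P(\mathcal E_j)^2\ge\frac{\mathbb P(\mathcal E)^2}{2\kappa}.\tag{2.3}$$
In particular $\mathbb E[\theta_r]\ge1/(2\kappa)$, which proves (ii).

For (iii), let $(x,y(\cdot))$ be feasible for (1.1) and apply Lemma 2.3 with $h=b^0-Ax$. By symmetry, the event $\mathcal G_r=\{(b-b^0)^Tw^r\ge0\}$ has probability at least $1/2$. On this event, $(b-Ax)^Tw^r\ge h^Tw^r$. Taking $t_r=\theta_r\mathbf 1_{\mathcal G_r}$ and using (2.3), we obtain
$$\mathbb E[d^Ty(b,d)]\ge\sum_r\mathbb E[\theta_r\mathbf 1_{\mathcal G_r}]\;h^Tw^r\ge\frac{Q(h,u)}{8\kappa}.$$
Finally, $(2x,2y)$ is feasible for (1.2) for every $y\in Y(h)$. Hence $z_{Rob}\le2c^Tx+2Q(h,u)$, and (iii) follows. $\square$

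**2.2 A Tight Example for Every Recourse Matrix.** We now embed the example of [4] in an arbitrary matrix $B$, without adding or deleting any row or column of $B$.

**THEOREM 2.2** *Let $B$ be any matrix with a positive entry, and let $p_2=0$. Each of the four bounds in Theorem 2.1(i) and (ii) is attained by an instance with recourse matrix $B$, one first-stage variable and a hypercube uncertainty set. In (i), the measure can be taken uniform on the hypercube.*

For dependent costs we use the following construction, here and in Section 4. Let $\mathbb T=\mathbb R/\mathbb Z$ be the circle of length one, with its arc-length distance. Let $\phi$ be uniform on $\mathbb T$, and for $\alpha\in\mathbb T$ put
$$\zeta_\alpha=2\operatorname{dist}(\phi,\alpha).\tag{2.4}$$
Each $\zeta_\alpha$ is uniform on $[0,1]$. Replacing $\phi$ by $\phi+1/2$ changes every $\zeta_\alpha$ into $1-\zeta_\alpha$. Thus any finite family of these variables has a symmetric joint law.

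**PROOF OF THEOREM 2.2.** Choose an elementary $w$ with $e^Tw=1$ such that $S=S(w)$ has $\kappa=\kappa(B)$ elements. Let $v=B^Tw$, $I_0=\{i\mid w_i=0\}$ and $J_0=\{j\mid v_j=0\}$. The first-stage variable has cost zero and column
$$A=\sum_{i\in I_0}e_i-\sum_{j\in J_0}B_j .$$
Note that $w^TA=0$. Let $d_j=v_j\xi_j$ with $\xi_j\in[0,1]$ for $j\in S$, and let $d_j=0$ for $j\notin S$. The right hand side is either fixed at $e$, or uniform on $[0,1]^m$ and independent of $\xi$.

Multiply the robust constraints for $b=e$ by $w^T$. This gives $\sum_{j\in S}v_jy_j\ge v^Ty\ge1$. Hence $z_{Rob}\ge1$.

We next define a policy. In scenario $(b,\xi)$, let $j^*\in S$ minimize $\xi_j$ and set $y_{j^*}=w^Tb/v_{j^*}$. The vector $b-y_{j^*}B_{j^*}$ lies in $w^\perp$. Since $w$ is elementary, we can write
$$b-y_{j^*}B_{j^*}=\sum_{i\in I_0}\beta_ie_i+\sum_{j\in J_0}\alpha_jB_j,$$
with coefficients given by a fixed linear function of the left hand side. They are therefore bounded in absolute value by a constant $M$ over all scenarios. Set $x=M$, set $y_j=M+\alpha_j\ge 0$ for $j\in J_0$, and set the remaining variables to zero. Then
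$$Ax+By=b+\sum_{i\in I_0}(M-\beta_i)e_i\ge b.$$
So the policy is feasible, and
$$z_{Stoch}\le\mathbb E[w^Tb]\cdot\mathbb E\Big[\min_{j\in S}\xi_j\Big].$$

The first factor is $1$ for fixed $b$ and $1/2$ for uniform $b$. If the $\xi_j$ are independent and uniform, the second factor is $1/(\kappa+1)$. If they are the variables (2.4) at $\kappa$ equally spaced points, their minimum is uniform on $[0,1/\kappa]$, and the second factor is $1/(2\kappa)$. Theorem 2.1 supplies the reverse inequalities. $\square$

**3. Integer Recourse under Independent Costs.** From now on, $B\ge0$ has at most $k$ nonzeros in each row. In this section we show that, for independent uniform costs, integrality increases the worst-case gap by at most a logarithmic factor. For set covering it increases it by at most a factor of two.

In both proofs we may assume that $u_j>0$ for all $j$. Indeed, a variable with $u_j=0$ can be made large at no cost, and the rows that contain it can then be deleted.

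**3.1 Set Covering Recourse.**

**THEOREM 3.1** *Let $B$ be a 0/1 matrix with at most $k$ ones in each row, let $p_2=n_2$, and let the costs be independent uniform. Then $z_{Rob}\le2k\cdot z_{Stoch}$ if $b$ is fixed, and $z_{Rob}\le4k\cdot z_{Stoch}$ if $b$ is independent of $d$.*

We run the primal-dual method of Bar-Yehuda and Even [3] on a random cost vector, and then price its output at the mean costs. With exponential costs and unit demands, this procedure is Pitt's randomized covering algorithm [13]; see also Koufogiannakis and Young [12]. The analyses there compare the output with a deterministic optimum. We compare it with the expected optimum after the costs are seen, which can be smaller by a factor of order $k$. The following lemma makes this comparison possible.

**LEMMA 3.1** *Let $\delta$ be uniform on an interval in $\mathbb R_+$, and let $T\in[0,\infty]$ be independent of $\delta$. Then*
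$$\mathbb E[\delta]\cdot\mathbb P(\delta\le T)\le\mathbb E[\min(\delta,T)].$$

PROOF. Condition on $T=t$. If $\mathbb P(\delta>t)>0$, then $\mathbb E[\delta-t\mid\delta>t]\le\mathbb E[\delta]$ for a uniform variable. So in all cases $\mathbb E[(\delta-t)_+]\le\mathbb E[\delta]\,\mathbb P(\delta>t)$. Subtract both sides from $\mathbb E[\delta]$. $\square$

**PROOF OF THEOREM 3.1.** Fix $h$ with $Y(h)\neq\emptyset$. Round $h$ up and delete the rows with $h_i\le0$. This does not change $Y(h)$. Order the remaining rows so that $h_1\ge h_2\ge\cdots$.

Draw $d$, which is positive almost surely, and start with $\lambda=0$ and $\hat y=0$. The *load* of variable $j$ is $B_j^T\lambda$, and $j$ is *tight* if its load equals $d_j$. Process the rows in order. If row $i$ contains a tight variable, skip it. Otherwise, increase $\lambda_i$ until some variable becomes tight, and set $\hat y_j=h_i$ for every newly tight $j$.

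The order of the rows ensures that $\hat y\in Y(h)$. Also $B^T\lambda\le d$, so $h^T\lambda\le Q(h,d)$.

Fix $j$ and an integer $s\ge1$. Consider a reference run in which $d_j$ is replaced by $+\infty$. Let $T\in[0,\infty]$ be the load that $j$ receives in this run from the rows with $h_i\ge s$. Then $T$ is independent of $d_j$. The actual run agrees with the reference run until $j$ becomes tight, and after that $j$ receives no further load. Consequently,
$$\hat y_j\ge s\iff d_j\le T,\qquad\qquad\sum_{i:\,h_i\ge s}B_{ij}\lambda_i=\min(d_j,T).$$
Applying Lemma 3.1 and summing over $s$ gives
$$d^0_j\,\mathbb E[\hat y_j]\le\mathbb E\Big[\sum_iB_{ij}h_i\lambda_i\Big].$$
Each row has at most $k$ ones, so summing over $j$ gives
$$\mathbb E[(d^0)^T\hat y]\le k\,\mathbb E[h^T\lambda]\le k\,\mathbb E[Q(h,d)].\tag{3.1}$$
Since $u\le2d^0$, condition (2.1) holds with $G=2k$, and Lemma 2.1 applies. $\square$

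The procedure can be run on a simulated cost vector. By (3.1), it then returns a cover that was chosen without seeing the true costs, and whose expected cost is at most $k$ times the expected optimum. For vertex cover the factor is two, the same as the primal-dual guarantee when the costs are known. For fixed $k\ge3$ and $\epsilon>0$, the factor $k-1-\epsilon$ is NP-hard to achieve even with known costs [8].

**3.2 Mixed Integer Covering Recourse.** With general coefficients, the rows cannot always be ordered so that each variable meets its largest requirement first. We instead give each magnitude of each variable its own random threshold, and charge only $O(\log k)$ magnitudes at a time. Gupta and Nagarajan [10] use a related device for online covering, where dual contributions from distant scales are discarded.

**THEOREM 3.2** *Let $B\ge0$ have at most $k$ nonzeros in each row, let $p_2$ be arbitrary, and let the costs be independent uniform. Put $R=\lceil\log_2(8k)\rceil$. Then $z_{Rob}\le16kR\cdot z_{Stoch}$ if $b$ is fixed, and $z_{Rob}\le32kR\cdot z_{Stoch}$ if $b$ is independent of $d$.*

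Fix $h$ with $Y(h)\ne\emptyset$, and fix $\eta>0$. We give each variable levels $\gamma_{j,0}<\dots<\gamma_{j,L}$. For an integer variable they are $0,1,2,4,\dots$, and for a continuous variable they are $\eta,2\eta,4\eta,\dots$.

Choose $L$ so large that $y_j=\gamma_{j,L}$ alone satisfies every row containing $j$. Then $Q(h,d)$ is unchanged if $y$ is restricted to
$$Y'=\{y\in Y(h)\mid y_j\le\gamma_{j,L}\text{ for all }j\}.$$
For $y\in Y'$, let $\sigma_j(y)=\min\{s\mid y_j\le\gamma_{j,s}\}$. Put $W_{j,0}=0$, and $W_{j,s}=u_j\gamma_{j,s}$ for $s\ge1$. Then
$$W_{j,\sigma_j(y)}\le2u_jy_j.\tag{3.2}$$
Finally, let the thresholds $\delta_{j,s}$ be independent and uniform on $[0,W_{j,s}]$, and define
$$V=\min_{y\in Y'}\sum_j\delta_{j,\sigma_j(y)}.$$

**LEMMA 3.2** $\mathbb E[V]\le2\,\mathbb E[Q(h,d)]$.

PROOF. Write $d_j=l_j+(u_j-l_j)\xi_j$, with the $\xi_j$ independent, uniform on $[0,1]$, and independent of the thresholds. For one $j$ at a time, replace the family $(\delta_{j,s})_s$ by $(W_{j,s}\xi_j)_s$.

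Conditionally on the other families, the minimum has the form $\min_s(\rho_s+\delta_{j,s})$ with constants $\rho_s\in[0,\infty]$. Before the replacement, it exceeds $t$ with probability $\prod_s\mathbb P(\rho_s+\delta_{j,s}>t)$. Afterwards, this probability is $\min_s\mathbb P(\rho_s+\delta_{j,s}>t)$, which is at least as large. So the expectation does not decrease. After all replacements, the minimum is at most $2Q(h,d)$, by (3.2) and $u_j\xi_j\le d_j$. $\square$

**PROOF OF THEOREM 3.2.** We build a feasible point by a process in continuous time. Each variable has a current level $a_j$, initially $0$, and a current value $z_j=\gamma_{j,a_j}$. Each pair $(j,s)$ with $s\ge1$ has a clock, initially at $0$.

As long as $z\notin Y(h)$, let $S$ be the support of the first violated row. Note that $a_j<L$ for all $j\in S$. A pair $(j,s)$ is *active* if $j\in S$ and $a_j<s\le a_j+R$. The clocks of the active pairs run at unit speed. When the clock of $(j,s)$ reaches $\delta_{j,s}$, the pair *rings*, and we raise $a_j$ to $s$. Simultaneous rings have probability zero. The process stops at a bounded time $T$ with $z\in Y(h)$.

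*Cost of the output.* Let $T'$ be the final reading of the clock of $(j,s)$ in the run where $\delta_{j,s}$ is replaced by $+\infty$. In the actual run, the pair rings exactly when $\delta_{j,s}\le T'$, and its final reading is $\min(\delta_{j,s},T')$. By Lemma 3.1, $W_{j,s}\,\mathbb P((j,s)\text{ rings})$ is at most twice the expected final reading.

At most $kR$ clocks run at any time. Also, $u_jz_j$ is at most $\eta u_j$ plus the sum of $W_{j,s}$ over the pairs $(j,s)$ that rang. Hence
$$Q(h,u)\le\mathbb E[u^Tz]\le\eta\,e^Tu+2kR\,\mathbb E[T].\tag{3.3}$$

*Duration of the process.* For $a<L$, let $t_{j,a}$ be the total time during which $j\in S$ and $a_j=a$. The pair $(j,a+1)$ is active during all of this time. Therefore
$$t_{j,a}\le W_{j,a+1},\qquad\sum_{j,a}t_{j,a}\le kT.\tag{3.4}$$
Put $D_{j,s}=\sum_{a<s-R}t_{j,a}$. This quantity stops growing before $(j,s)$ is ever active, so it is independent of $\delta_{j,s}$.

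Let $y\in Y'$ attain $V$. At every moment, $y$ satisfies the current row and $z$ does not. Thus some $j\in S$ has $y_j>z_j$, and hence $\sigma_j(y)>a_j$. Either the pair $(j,\sigma_j(y))$ is active, or this moment counts towards $D_{j,\sigma_j(y)}$. It follows that
$$T\le\sum_j\big(\delta_{j,\sigma_j(y)}+D_{j,\sigma_j(y)}\big)\le2V+\sum_{j}\sum_{s\ge1}(D_{j,s}-\delta_{j,s})_+ .\tag{3.5}$$

By independence, $\mathbb E[(D_{j,s}-\delta_{j,s})_+]\le\mathbb E[D_{j,s}^2]/(2W_{j,s})$. The weights double from one level to the next, so (3.4) gives $\sum_{a'\le a}t_{j,a'}\le2W_{j,a+1}$. Hence
$$D_{j,s}^2\le 2\sum_{a<s-R}t_{j,a}\sum_{a'\le a}t_{j,a'}\le4\sum_{a<s-R}t_{j,a}W_{j,a+1}.$$
Summing over all pairs, and using (3.4) and $2^R\ge8k$, we get
$$\sum_{j}\sum_{s\ge1}\frac{D_{j,s}^2}{2W_{j,s}}\le2\sum_{j,a}t_{j,a}\sum_{s>a+R}2^{a+1-s}\le2^{2-R}kT\le\frac T2 .$$
Taking expectations in (3.5) now gives $\mathbb E[T]\le4\,\mathbb E[V]$. By Lemma 3.2, $\mathbb E[T]\le8\,\mathbb E[Q(h,d)]$. Substitute this into (3.3) and let $\eta\to0$. Then (2.1) holds with $G=16kR$, and Lemma 2.1 applies. $\square$

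**4. Integer Recourse under Dependent Costs.** For continuous recourse, dependence between the costs changes the worst-case gap by less than a factor of two. For integer recourse it changes the exponent of $k$. We give the examples first and the matching upper bounds afterwards.

**4.1 A Quadratic Stochasticity Gap Example.**

**THEOREM 4.1** *For every $k\ge2$ there is a 0/1 matrix $B$, with at most $k$ ones in each row, such that the problem with $n_1=0$, $p_2=n_2$ and fixed $b=e$ has the following properties.*

- *(i) For a symmetric measure on a hypercube with uniform marginals,*
$$z_{Rob}\ge\frac{k^2}{4}\cdot z_{Stoch}.$$
- *(ii) For the uniform measure on a symmetric polytope, under which the costs are grouped uniform,*
$$z_{Rob}\ge\frac{k^2}{8\log_2k+6}\cdot z_{Stoch}.$$

Let
$$r=\lceil k/2\rceil,\qquad q=k+1-r,\qquad H=\lceil2\log_2k\rceil .$$
Cut the circle $\mathbb T$ into $r$ equal half-open arcs, called *roots*. Bisect each root repeatedly, down to depth $H$. At depth $s$ there are $r2^s$ arcs, each of length $1/(r2^s)$. The arcs at depth $H$ are called *leaves*.

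There is one integer variable $y_v$ for each arc $v$ of depth $0,\dots,H$. Its cost ranges over $[0,u_v]$, where $u_v=q$ for a leaf and $u_v=1$ for every other arc. For every partition $\mathcal P$ of $\mathbb T$ into at most $k$ of these arcs, we impose
$$\sum_{v\in\mathcal P}y_v\ge1.\tag{4.1}$$

**LEMMA 4.1** *For every point of $\mathbb T$, the indicator of the set of arcs containing that point satisfies (4.1). Every non-negative integer solution of (4.1) has $u^Ty\ge q$.*

PROOF. The first claim holds because every partition has a member containing the given point.

For the second, suppose that $u^Ty\le q-1$. Then the support of $y$ contains no leaf and has at most $q-1$ arcs. Start with the partition into roots. While the partition contains an arc of the support, replace that arc by its two halves. Each arc is split at most once, and each split adds one member. We end with a partition into at most $r+q-1=k$ arcs, none of which is in the support. Its constraint is violated. $\square$

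**PROOF OF THEOREM 4.1.** In both parts the uncertainty set will contain the cost vector $u$. So $z_{Rob}\ge q$ by Lemma 4.1. We also use that $k/2\le q\le k$ and $2^H\ge k^2$.

(i) Let the costs range over $\prod_v[0,u_v]$. Let $d_v=u_v\zeta_{\alpha(v)}$, where $\alpha(v)$ is the midpoint of $v$ and $\zeta$ is defined by (2.4). This measure is symmetric and has uniform marginals.

The cost vector determines $\phi$. Consider the policy that buys the arcs containing $\phi$. Outside the support of the measure, use any feasible solution. If $v$ has length $|v|$, then
$$\mathbb E[\zeta_{\alpha(v)}\mathbf 1_{\{\phi\in v\}}]=\int_{-|v|/2}^{|v|/2}2|t|\,dt=\frac{|v|^2}{2}.$$
Summing over the arcs gives
$$z_{Stoch}\le\sum_{s=0}^{H-1}\frac1{2r2^s}+\frac q{2r2^H}\le\frac1r\Big(1+\frac1{2k}\Big).$$
Since $rq\ge k(k+2)/4$, the gap is at least
$$\frac{k(k+2)}4\cdot\frac{2k}{2k+1}\ge\frac{k^2}4 .$$

(ii) Let all non-leaf arcs inside the $i$th root share one cost $\xi_i$. Let each leaf $v$ have its own cost $q\,\xi'_v$. All $\xi_i$ and $\xi'_v$ are independent and uniform on $[0,1]$. The set of possible cost vectors is the image of a cube under an injective linear map. It is therefore a symmetric polytope, and the measure is uniform with respect to volume in its affine hull.

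The policy selects the root with the smallest $\xi_i$, and then the cheapest of the $2^H$ leaves inside that root. It buys this leaf and the $H$ larger arcs containing it. This is feasible by Lemma 4.1, and
$$z_{Stoch}\le\frac H{r+1}+\frac q{2^H+1}\le\frac{2H+1}k .$$
The gap is thus at least $k^2/(4H+2)\ge k^2/(8\log_2k+6)$. $\square$

Both integrality and dependence are needed in these examples. If the variables are made continuous, the gap is at most $2k$ by Theorem 2.1. If the costs are made independent with the same marginals, it is at most $2k$ by Theorem 3.1. The worst-case objective in (1.2) accounts for only a factor of two, since every static solution has *expected* cost at least $q/2$.

**4.2 Matching Upper Bounds.** Both examples have the right order of magnitude. In particular, the logarithm in Theorem 4.1(ii) cannot be removed for grouped uniform costs.

**THEOREM 4.2** *Let $B\ge0$ have at most $k$ nonzeros in each row, where $k\ge2$, and let $p_2$ be arbitrary.*

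- *(i) For unimodal costs, $z_{Rob}\le2k^2\cdot z_{Stoch}$ if $b$ is fixed, and $z_{Rob}\le16k^2\cdot z_{Stoch}$ for any dependence between $b$ and $d$.*
- *(ii) For grouped uniform costs, $z_{Rob}\le(136k^2/\log_2k)\cdot z_{Stoch}$ if $b$ is fixed. Twice this bound holds if $b$ is independent of $d$.*

We convert a policy into a static solution by taking quantiles. This is a distributional form of Hochbaum's threshold rounding [11].

**LEMMA 4.2** *Let $y$ be a random vector in $\mathcal Y$ that satisfies each row of $By\ge h$ with probability at least $\beta>0$. Define*
$$z_j=\int_0^\infty\mathbf 1\{\mathbb P(y_j>s)\ge\beta/k\}\,ds.\tag{4.2}$$
*Then $z\in Y(h)$.*

PROOF. The function $s\mapsto\mathbb P(y_j>s)$ is nonincreasing and tends to zero, so $z_j$ is finite. For an integer variable, this function is constant between consecutive integers. Thus $z\in\mathcal Y$.

Fix a row and $\epsilon>0$. For every $j$ we have $\mathbb P(y_j>z_j+\epsilon)<\beta/k$. By the union bound, some realization of $y$ satisfies the row and has $y_j\le z_j+\epsilon$ throughout the support of the row. Since $B\ge0$ and $\epsilon$ is arbitrary, $z$ satisfies the row. $\square$

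**PROOF OF THEOREM 4.2.** (i) Let $(x,y(\cdot))$ be feasible for (1.1), and let $h=b^0-Ax$. Lemma 4.2 applies with $\beta=1$ if $b$ is fixed. In general it applies with $\beta=1/2$, because $\mathbb P(b_i\ge b_i^0)\ge1/2$ for each $i$. By Lemma 2.2,
$$\mathbb E[d_jy_j]=\int_0^\infty\mathbb E[d_j\mathbf 1_{\{y_j>s\}}]\,ds\ge\frac{\beta^2}{2k^2}\,u_jz_j .$$
The pair $(x,z)$ is feasible for (1.2) in the first case, and $(2x,2z)$ is feasible in the second. This gives the factors $2k^2$ and $16k^2$.

(ii) The argument above is lossy only for purchases whose probability is close to $1/k$. We reveal partial information about the prices in $\Theta(\log k)$ steps, and apply Lemma 4.2 after a randomly chosen step. The steps are designed so that the lowest prices stay hidden.

Fix $h$ with $Y(h)\ne\emptyset$. Let $y=y(d)$ be a measurable optimal solution for $Q(h,d)$. One exists because, as in Section 3.2, the variables can be restricted to a compact set. Put
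$$L=\big\lceil\tfrac12\log_2k\big\rceil,\qquad\alpha=\frac1{8k},\qquad I_t=[\alpha,\alpha+2^{-t}],\quad t=1,\dots,L.$$
Let $\mathcal F_t$ be the finite $\sigma$-field generated by the events $\{\xi_i\in I_{t'}\}$, for all groups $i$ and all $t'\le t$. Let $z^t$ be the vector (4.2) with $\beta=1$, computed from the conditional law of $y$ given $\mathcal F_t$. By Lemma 4.2, $z^t\in Y(h)$ almost surely. Hence
$$Q(h,u)\le\frac1L\sum_{t=1}^L\mathbb E[u^Tz^t].\tag{4.3}$$

Fix $j$ and $s\ge0$. Write $\xi=\xi_{\pi(j)}$, $\mathcal E=\{y_j>s\}$ and $\psi=\mathbb E[\xi\mathbf 1_{\mathcal E}]$. Split $\mathcal E$ into
$$\mathcal E_1=\mathcal E\cap\{\xi<\alpha\},\qquad\mathcal E_2=\mathcal E\cap\{\xi\in I_L\},\qquad\mathcal E_3=\mathcal E\cap\{\xi>\alpha+2^{-L}\}.$$
Then $\mathbb P(\mathcal E_2)\le8k\psi$ and $\mathbb P(\mathcal E_3)\le2^L\psi$.

The groups are independent, and $\mathcal F_t$ reveals nothing more about $\xi$ when $\xi\notin I_1$. So $\mathbb P(\mathcal E_1\mid\mathcal F_t)\le2\alpha=1/(4k)$. It follows that $\mathbb P(\mathcal E\mid\mathcal F_t)\ge1/k$ can hold only if
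$$X_t:=\mathbb P(\mathcal E_2\mid\mathcal F_t)\ge\frac1{4k}\qquad\text{or}\qquad\mathbb P(\mathcal E_3\mid\mathcal F_t)\ge\frac1{2k}.$$
By Markov's inequality, the second alternative has probability at most $2k2^L\psi$.

For the first alternative, let $\tau$ be the first $t$ with $X_t\ge1/(4k)$. The sequence $(X_t)$ is a non-negative martingale, so Doob's maximal inequality gives
$$\mathbb P(\tau\le L)\le4k\,\mathbb P(\mathcal E_2)\le32k^2\psi.$$
Moreover, $X_t>0$ requires $\xi\in I_t$. On the event $\{\tau=t'\}$ we therefore have $\xi\in I_{t'}$, and $\mathbb P(\xi\in I_t\mid\mathcal F_{t'})=2^{t'-t}$ for $t\ge t'$. Consequently,
$$\sum_{t=1}^L\mathbb P\Big(X_t\ge\frac1{4k}\Big)\le\sum_{t'=1}^L\mathbb P(\tau=t')\sum_{t\ge t'}2^{t'-t}\le64k^2\psi .$$

Combining the two alternatives, we obtain
$$\frac1L\sum_{t=1}^L\mathbb P\Big(\mathbb P(\mathcal E\mid\mathcal F_t)\ge\frac1k\Big)\le\Big(\frac{64k^2}L+2k2^L\Big)\psi\le\frac{136k^2}{\log_2k}\,\psi,\tag{4.4}$$
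where the last inequality uses $2^L\le2\sqrt k$ and $\log_2k\le2\sqrt k$.

Integrate (4.4) over $s$. The left hand side becomes $\frac1L\sum_t\mathbb E[z^t_j]$, and $\psi$ becomes $\mathbb E[\xi_{\pi(j)}y_j]$. Multiply by $u_j$, use $u_j\xi_{\pi(j)}\le d_j$, and sum over $j$. By (4.3), condition (2.1) holds with $G=136k^2/\log_2k$, and Lemma 2.1 applies. $\square$

**5. Conclusions.** For continuous recourse and symmetric, unimodal costs, the worst-case quality of a static solution is determined by the substitution number of the recourse matrix. A family of matrices has a bounded stochasticity gap if and only if its substitution numbers are bounded. For set covering recourse with $k$ variables per row, the worst-case gap is of order $k$ for independent uniform costs, $k^2/\log k$ for grouped uniform costs, and $k^2$ for unimodal costs.

Several questions remain open. For independent uniform costs, we do not know the exact set covering gap between $k+1$ and $2k$, or whether the logarithm in Theorem 3.2 is needed. For uniform measures on arbitrary symmetric convex sets, our results place the integer covering gap between $\Omega(k^2/\log k)$ and $O(k^2)$. Finally, all our bounds for integer recourse assume $B\ge0$, and we have not identified the right parameter for matrices with entries of both signs.
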